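# One Lyapunov Inequality and the Gradient-Projection Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** Suppose that a convex function attains its minimum over a closed convex subset $C$ of a real Hilbert space and has an $L$-Lipschitz gradient on $C$. The gradient-projection algorithm (GPA) is then known to converge weakly to a minimizer, provided that its stepsizes eventually stay in a compact subinterval of $]0,2/L[$. We give a short, self-contained proof of this theorem. It rests on a single inequality, which says that the objective plus a small multiple of the squared distance to a minimizer does not increase under such a step. The proof needs no theory of nonexpansive mappings, no control of the distance between successive iterates, and no summable error terms.

**Keywords** Gradient-projection algorithm · Constrained convex minimization · Lyapunov function · Weak convergence

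## 1 Introduction

The gradient-projection algorithm (GPA), which goes back to Goldstein [1] and to Levitin and Polyak [2], is a basic method for minimizing a convex function $f$ over a closed convex subset $C$ of a Hilbert space. If a minimizer exists and $\nabla f$ is $L$-Lipschitz on $C$, then the iterates converge weakly to a minimizer whenever the stepsizes eventually stay in a compact subinterval of $]0,2/L[$. This is the main theorem of Xu [3, Theorems 2.1 and 4.1], and our purpose is to simplify its proof.

The existing proofs that we know follow two routes. The first, taken in [3] (see also [4]), uses the Baillon–Haddad theorem [5] to show that each step is an averaged mapping, and then appeals to fixed-point theory. The second works with the values of $f$; see Iusem [6] for line searches in finite dimensions, and Salzo [7] and May [8] for Hilbert spaces. It proves one estimate to show that the steps are square summable, and another to show that the distance to a minimizer decreases up to an error. The first estimate is then used to control the error in the second. The version in [8, Sect. 3], with its regularization term removed, is the simplest complete proof known to us and the closest to ours.

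We replace the two estimates by one that has no error term. The second route tests the variational inequality of the projection twice, at the current iterate and at a minimizer $z$. We test it once, at a suitable point between them. This shows directly that $f+\frac{\varepsilon}{2}\|\cdot-z\|^2$ does not increase, for a small $\varepsilon>0$ that can be kept fixed while the stepsizes vary.

Several of the ideas involved are old. Lyapunov functions that combine the objective with a squared distance are familiar from the continuous gradient-projection method [9, 10] and from proofs of convergence rates [11]. Nesterov [12] obtains rates for function values by comparison with points of the segment from an iterate to a minimizer. Our last step, the uniqueness of the weak cluster point, is Opial's argument [13]. What we have not found elsewhere is the direct proof of Lemma 4.1 and its use as the only estimate for the whole range of stepsizes.

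Section 2 states the theorem, and Sect. 3 proves the three textbook inequalities that we use. The proof of the theorem is in Sect. 4. Section 5 compares it with the earlier proofs, and Sect. 6 concludes.

## 2 Preliminaries

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $\mathrm{Proj}_C u$ is the point of $C$ nearest to $u$. We study the problem

$$\min_{x\in C} f(x), \tag{1}$$

where the real-valued function $f$ is convex and Fréchet differentiable on $C$ and, for some $L>0$,

$$\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|,\qquad x,y\in C. \tag{2}$$

Neither convexity nor (2) is required outside $C$, and $f$ will be differentiated only along segments of $C$. We write $S$ for the solution set of (1) and $f^*$ for the optimal value. Given $x_0\in C$ and stepsizes $\gamma_n>0$, the GPA is

$$x_{n+1}:=\mathrm{Proj}_C\bigl(x_n-\gamma_n\nabla f(x_n)\bigr),\qquad n\ge0. \tag{3}$$

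The result to be proved is the following.

**Theorem 2.1** ([3, Theorem 4.1]) *Let $f$ be convex and differentiable on $C$, let (2) hold, and let $S\neq\emptyset$. If*

$$0<\liminf_{n\to\infty}\gamma_n\le\limsup_{n\to\infty}\gamma_n<\frac2L, \tag{4}$$

*then, for every $x_0\in C$, the iterates (3) converge weakly to a point of $S$.*

We take two facts about Hilbert spaces for granted: $\mathrm{Proj}_C$ is well defined, and every bounded sequence has a weakly convergent subsequence. The limit of a weakly convergent subsequence is called a *weak cluster point*.

## 3 Projections and Smooth Convex Functions

The next three inequalities are classical. We include their proofs for completeness.

**Proposition 3.1** *For $u\in H$ and $w,x,y\in C$, the following hold:*

(i) $\langle u-\mathrm{Proj}_Cu,\ w-\mathrm{Proj}_Cu\rangle\le0$;

(ii) $f(y)-f(x)\ge\langle\nabla f(x),y-x\rangle$;

(iii) $f(y)-f(x)\le\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2$.

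*Proof* Let $p=\mathrm{Proj}_Cu$. On $[0,1]$, the function $t\mapsto\|u-p-t(w-p)\|^2$ is smallest at $t=0$. Its derivative there is thus non-negative, which is (i).

The function $\varphi(t):=f(x+t(y-x))$ is convex on $[0,1]$, so (2) gives
$$0\le\varphi'(t)-\varphi'(0)\le Lt\|y-x\|^2.$$
Integration over $[0,1]$ yields (ii) and (iii). □

## 4 The Gradient-Projection Algorithm

For a given $\varepsilon>0$ and for $z\in C$, put

$$E_z(x):=f(x)+\frac\varepsilon2\|x-z\|^2,\qquad x\in C.$$

The following lemma is our only estimate for the algorithm.

**Lemma 4.1** *Let $\gamma,\varepsilon>0$ satisfy $\gamma(L+2\varepsilon)\le2$. If $x,z\in C$ and $y=\mathrm{Proj}_C(x-\gamma\nabla f(x))$, then*

$$E_z(y)\le E_z(x)-\varepsilon\gamma\bigl(f(x)-f(z)\bigr). \tag{5}$$

*Proof* Write $d:=y-x$, $g:=\nabla f(x)$ and $v:=\varepsilon(x-z)$. Since $\varepsilon\gamma\le1$, the point $x-\gamma v$ lies on the segment from $x$ to $z$, and hence in $C$. With $u=x-\gamma g$ and $w=x-\gamma v$, Proposition 3.1(i) reads

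$$\langle d+\gamma g,\ d+\gamma v\rangle\le0. \tag{6}$$

Therefore,

$$E_z(y)-E_z(x)\ \le\ \langle g+v,d\rangle+\frac{L+\varepsilon}{2}\|d\|^2\ \le\ -\gamma\langle g,v\rangle\ \le\ -\varepsilon\gamma\bigl(f(x)-f(z)\bigr).$$

The first inequality is Proposition 3.1(iii) together with the expansion of $\|(x-z)+d\|^2$. The second follows from (6) divided by $\gamma$, because $(L+\varepsilon)/2\le1/\gamma$. The third is Proposition 3.1(ii). □

*Proof of Theorem 2.1* By (4), after discarding finitely many iterates we have $0<a\le\gamma_n\le b<2/L$ for all $n$. Take $\varepsilon:=1/b-L/2>0$, so that $\gamma_n(L+2\varepsilon)\le2$.

(1°) For each $z\in S$, Lemma 4.1 gives

$$0\le\varepsilon a\bigl(f(x_n)-f^*\bigr)\le E_z(x_n)-E_z(x_{n+1}). \tag{7}$$

Thus $\{E_z(x_n)\}$ is nonincreasing. It is bounded below by $f^*$, so it converges, and (7) forces $f(x_n)\to f^*$. Moreover, $\{x_n\}$ is bounded, since $\frac\varepsilon2\|x_n-z\|^2\le E_z(x_0)-f^*$.

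(2°) Every weak cluster point lies in $S$. Indeed, let $x_{n_j}\rightharpoonup p$. Taking $u=p$ and $w=x_{n_j}$ in Proposition 3.1(i) and passing to the limit, we get $\|p-\mathrm{Proj}_Cp\|^2\le0$, so $p\in C$. Then Proposition 3.1(ii) gives

$$f(p)\le f(x_{n_j})-\langle\nabla f(p),x_{n_j}-p\rangle\to f^*.$$

(3°) Let $p$ and $q$ be weak cluster points. By (1°) and (2°), the sequence

$$E_q(x_n)-E_p(x_n)=\varepsilon\langle x_n,p-q\rangle+\frac\varepsilon2\bigl(\|q\|^2-\|p\|^2\bigr)$$

converges. Computing its limit along the two subsequences gives $\langle p,p-q\rangle=\langle q,p-q\rangle$, that is, $p=q$. The bounded sequence $\{x_n\}$ thus has exactly one weak cluster point, and so converges weakly to that point of $S$. □

*Remark 4.1* The lemma also gives a rate and permits vanishing stepsizes; results of both kinds are known [7, 8]. Assume $S\ne\emptyset$ and, in place of (4), that $0<\gamma_n\le b<2/L$ for all $n$. Let $\varepsilon=1/b-L/2$. Taking $z=x$ in (5) shows that $\{f(x_n)\}$ is nonincreasing. Summing (5) along the iterates with $z\in S$, we then obtain

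$$f(x_n)-f^*\le\frac{E_z(x_0)-f^*}{1+\varepsilon\sum_{k=0}^{n-1}\gamma_k}.$$

If $\sum_n\gamma_n=\infty$, all the conclusions of (1°) therefore remain true, and (2°) and (3°) again give weak convergence to a minimizer.

## 5 Comparison with Earlier Proofs

Both earlier routes end, as ours does, by showing that the weak cluster points lie in $S$ and applying Opial's argument. The difference is in the work needed to get there.

The proof in [3] first combines the Baillon–Haddad theorem, the correspondence between inverse strongly monotone and averaged mappings, and the rule for composing averaged mappings. It then derives Fejér monotonicity and $\|x_{n+1}-x_n\|\to0$, extracts a convergent subsequence of stepsizes, and applies the demiclosedness principle. None of these steps occurs in Sect. 4.

Furthermore, the Baillon–Haddad theorem needs the Lipschitz condition on $H$, or at least on an open convex set [14]. Its conclusion can fail under (2) alone.

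*Example 5.1* Let $H=\mathbb R^2$, $C=\mathbb R\times\{0\}$ and $f(s,t)=\frac12(s+t)^2$. Since $\nabla f(s,0)=(s,s)$, condition (2) holds with $L=\sqrt2$. For $x=(1,0)$ and $y=(0,0)$, however,

$$\langle\nabla f(x)-\nabla f(y),x-y\rangle=1<\sqrt2=\frac1L\|\nabla f(x)-\nabla f(y)\|^2.$$

So $\nabla f$ is not $(1/L)$-inverse strongly monotone, even on $C$. The proof in Sect. 4 applies to this example with $L=\sqrt2$.

The function-value route also needs only (2). In the form given in [8, Sect. 3], it establishes, for $z\in S$, the two estimates

$$f(x_{n+1})+\Bigl(\frac1{\gamma_n}-\frac L2\Bigr)\|x_{n+1}-x_n\|^2\le f(x_n), \tag{8}$$

$$\|x_{n+1}-z\|^2+2\gamma_n\bigl(f(x_{n+1})-f^*\bigr)\le\|x_n-z\|^2+(\gamma_nL-1)\|x_{n+1}-x_n\|^2. \tag{9}$$

When $\gamma_n>1/L$, the last term of (9) has the wrong sign. One therefore sums (8) to get $\sum_n\|x_{n+1}-x_n\|^2<\infty$. Next, a lemma on sequences that decrease up to summable errors shows that $\|x_n-z\|$ converges. Finally, one sums (9) to get $f(x_n)\to f^*$.

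Lemma 4.1 is not stronger than this pair of estimates: for $z\in S$, it can be recovered by adding $1-\varepsilon\gamma_n$ times (8) to $\varepsilon/2$ times (9). The gain is that its direct proof costs no more than that of (9) alone, namely one use of each part of Proposition 3.1. Estimate (8), the two summations and the lemma on summable errors all become unnecessary. In their place we use only the convergence of a bounded monotone sequence of real numbers.

## 6 Conclusions

We have proved the weak convergence theorem for the GPA under the hypotheses of [3, Theorem 4.1]: a solvable convex problem in a real Hilbert space, a gradient that is Lipschitz on the constraint set, and variable stepsizes satisfying (4). The relaxed, strongly convergent and regularized variants studied in [3] are different algorithms and have not been treated here.

The simplification comes from the test point $x_n+\varepsilon\gamma_n(z-x_n)$. Because its displacement from $x_n$ is proportional to the stepsize, one fixed function $E_z$ serves for all stepsizes up to a given $b<2/L$, and the threshold $1/L$ plays no role.
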